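# How Much Do Ranks of Distances Lose in High-dimensional Homogeneity Tests?

Claude

*Autonomous unpublished manuscript*

**Abstract:** This study asks whether the categorically weighted tests of Guo, Song and Cui for high-dimensional means and covariances can be carried out when each observation only ranks the others by distance. We rank these ranks twice more and take normal scores. For a common independent-component population with finite fourth moments and no dominant eigenvalue, the resulting statistics are asymptotically equivalent to the original ones, under the null hypothesis and all contiguous alternatives. No relation between the dimension $p$ and the sample size $n$ is needed. For spherical normal scale mixtures with a bounded continuous mixing density and a finite inverse fourth moment, we find a sharp threshold. Against local mean or covariance alternatives with random directions, a rank test can match the best test of the full data if and only if $p/n^2\to0$. All rank tests are powerless if and only if $p/n^2\to\infty$. For spherical normal data, the Heller–Heller–Gorfine test is powerless against these alternatives, although the ranks it uses lose nothing.

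*Key words and phrases:* Asymptotic efficiency, High-dimension, Homogeneity, K-sample problem, Normal scores, Ranks of distances.

## 1. Introduction

Many homogeneity tests use the data only through the answers to the question of whether observation $j$ or observation $k$ is closer to observation $i$. Examples are nearest-neighbor tests, the ball divergence test (Pan et al., 2018), and the HHG test of Heller, Heller and Gorfine (2013). In one dimension, normal scores of ranks lose nothing against local normal shifts (Chernoff and Savage, 1958). The corresponding question for ranks of distances in high dimensions is the subject of this study.

The benchmarks are the tests of Chen and Qin (2010) for means and Li and Chen (2012) for covariances. Guo, Song and Cui (2022), hereafter GSC, extend them to $R$ groups through the categorically weighted statistics $M_{n,p}$ and $T_{n,p}$. In their first simulation, $M_{n,p}$ has power 67.3% where HHG has power 7.0%. They attribute the gap to a severe loss of information caused by ranking.

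Existing theory does not decide whether this explanation is correct. For fixed $p$, ranks of distances asymptotically determine a configuration up to similarity (Kleindessner and von Luxburg, 2014; Arias-Castro, 2017), but tests on sparse geometric graphs have zero Pitman efficiency (Bhattacharya, 2019). For growing $p$, Zhou and Chen (2023) prove consistency of a graph-rank test, and Banerjee and Ghosh (2022) prove consistency of the ball divergence test when $n$ times the divergence tends to infinity. Deb, Bhattacharya and Sen (2021) obtain efficiency bounds for transport ranks, and leave high dimensions open. The closest idea is that of Mao and Wee (2026), who use normal scores of globally ranked inner products to distinguish Wishart from Wigner matrices optimally. In our problem, only comparisons within a row are available. The entries are also distances, so each inner product is masked by a squared norm that may fluctuate far more.

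In this study, we remove the norms by further ranking, and determine when no method can do so. There are three findings.

1. For the null model of GSC with a common population, rank versions of $M_{n,p}$ and $T_{n,p}$ are asymptotically equivalent to the originals. To our knowledge, no test based on these ranks was known to have this property.
2. For spherical normal scale mixtures, such as the multivariate $t$, the efficiency of the whole class of rank tests has a threshold at $p\asymp n^2$.
3. For spherical normal data, the weakness of HHG is due to the way it aggregates the ranks.

The rest of the paper is arranged as follows. Section 2 introduces the rank tests. Section 3 studies the efficiency of all rank tests and of HHG. Section 4 discusses computation, and Section 5 concludes. Section 6 contains all proofs.

## 2. Homogeneity Tests Based on Ranks of Distances

Let $(X_i,Y_i)$, $i=1,\dots,n$, be i.i.d., with $X_i\in\mathbb R^p$ and $P(Y_i=r)=p_r$, $r=1,\dots,R$. Let $N_r$ be the group sizes. The weights of GSC are
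$$\hat w_{ij}=\sum_{r=1}^R\frac{I(Y_i=Y_j=r)}{\hat p_r}-1,\qquad \hat p_r=\frac{N_r-1}{n-1},$$
and they satisfy $\sum_{j\ne i}\hat w_{ij}=0$. Their statistics can be written as
$$M_{n,p}=\sum_{i\ne j}\hat w_{ij}X_i^TX_j,\qquad T_{n,p}=(n-1)^2\sum_{r>s}N_rN_s\Big\{\widehat{\operatorname{tr}(\Sigma_r^2)}+\widehat{\operatorname{tr}(\Sigma_s^2)}-2\widehat{\operatorname{tr}(\Sigma_r\Sigma_s)}\Big\},$$
with the unbiased estimators of Li and Chen (2012). All statistics are set to zero on the negligible event $\min_rN_r<4$.

### 2.1 Measuring inner products by ranks

Let $\rho_{ij}$ be the rank of $\|X_i-X_j\|$ among $\{\|X_i-X_k\|:k\neq i\}$. In every ranking, ties are broken by independent uniform variables $U_1,\dots,U_n$ attached to the observations. Write $\mathcal R=\sigma(\rho,U)$. A *rank test* is any test that depends only on $\mathcal R$ and the labels.

**Definition 1.** Let $\rho'_{ij}$ be the rank of $\rho_{ij}$ in its column $\{\rho_{kj}:k\ne j\}$. Let $\rho''_{ij}$ be the rank of $\rho'_{ij}$ in its row $\{\rho'_{ik}:k\ne i\}$. Put $\hat g_{ij}=-\Phi^{-1}(\rho''_{ij}/n)$ and
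$$\widehat M=\frac{1}{n\sqrt{2(R-1)}}\sum_{i\ne j}\hat w_{ij}\hat g_{ij},\qquad \widehat T=\frac{1}{2n\sqrt{R-1}}\sum_{i\ne j}\hat w_{ij}\hat g_{ij}^2 .$$
The tests reject when these statistics exceed $z_\alpha$, the upper-$\alpha$ normal quantile.

**Remark 1.** The first ranking removes the norm of $X_i$, the second removes the norm of $X_j$, and the third removes the remaining scale of row $i$. Re-ranking is a known empirical remedy for hubs in nearest-neighbor search (Dinu, Lazaridou and Baroni, 2015).

### 2.2 Main results for the rank tests

We impose the following conditions.

**Condition 1.** $R\ge2$ and $p_1,\dots,p_R>0$ are fixed, and $p=p(n)\to\infty$.

**Condition 2.** Under the null law $P_0$, $X=\mu+\xi\Gamma Z$, where $\xi$, $Z$ and $Y$ are independent. The coordinates of $Z$ are i.i.d. from a fixed law with mean zero, variance one and finite fourth moment. The matrix $\Sigma=\Gamma\Gamma^T$ satisfies $\operatorname{tr}(\Sigma^4)=o\{\operatorname{tr}^2(\Sigma^2)\}$.

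**Condition 3.** Either (a) $\xi=1$, or (b) $\xi$ has a fixed law on $(0,\infty)$, with distribution function $F$ and bounded continuous density $f$.

Case (a) is the model of GSC with a common population. Case (b) allows heavy tails, and imposes no moment condition on $\xi$. Define
$$g_{ij}=\frac{Z_i^T\Gamma^T\Gamma Z_j}{\sqrt{\operatorname{tr}(\Sigma^2)}},\qquad p_*=\frac{\operatorname{tr}^2(\Sigma)}{\operatorname{tr}(\Sigma^2)}\le p .$$

**Theorem 2.1.** Assume Conditions 1–3, with $p_*=o(n^2)$ in case (b). Then $E_0(\hat g_{12}-g_{12})^4\to0$.

Thus the ranks recover the inner products, even when $p$ is much larger than $n$.

**Theorem 2.2.** Under the assumptions of Theorem 2.1, $\widehat M$ and $\widehat T$ are each asymptotically $\mathcal N(0,1)$ under $P_0$. In case (a),
$$\widehat M-\frac{M_{n,p}}{\sqrt{2n(n-1)(R-1)\operatorname{tr}(\Sigma^2)}}\to0,\qquad \widehat T-\frac{T_{n,p}}{2n^3\sqrt{R-1}\operatorname{tr}(\Sigma^2)}\to0$$
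in probability, under $P_0$ and under every sequence of alternatives contiguous to $P_0$.

The denominators are the asymptotic null standard deviations used by GSC. Their indices are
$$\mathcal U=\sum_rp_r\|\mu_r-\bar\mu\|^2,\qquad \mathcal V=\sum_rp_r\|\Sigma_r-\bar\Sigma\|_F^2,$$
where bars denote $p_r$-weighted averages. The next result covers the local version of the design in which they observed the gap.

**Corollary 2.1.** Assume Condition 1, and let $X\mid Y=r\sim\mathcal N(\mu_r,I_p)$. For any means with $n\mathcal U/\sqrt{2p(R-1)}\to b<\infty$, the power of $\widehat M$ tends to $\Phi(b-z_\alpha)$, as does that of $M_{n,p}$.

## 3. Efficiency of Ranks of Distances

### 3.1 Measuring the loss of information

To compare all rank tests with all tests, we specialize the null model.

**Condition 4.** $\mu=0$, $\Gamma=I_p$, $Z\sim\mathcal N(0,I_p)$, and $E\xi^{-4}<\infty$.

Write $\nu=E\xi^{-2}$. Choose $\phi:\{1,\dots,R\}\to\mathbb R^{R-1}$ with $E\phi(Y)=0$ and $\operatorname{var}\phi(Y)=I$. Then
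$$w_{ij}:=\phi(Y_i)^T\phi(Y_j)=\sum_r\frac{I(Y_i=Y_j=r)}{p_r}-1$$
is the population version of $\hat w_{ij}$. For an array $B$ with zero diagonal, put
$$S(B)=\frac{1}{n\sqrt{2(R-1)}}\sum_{i\ne j}w_{ij}B_{ij},$$
and define $\widehat S(B)$ in the same way with $\hat w_{ij}$.

**Definition 2.** Fix $b>0$. Let $\theta_l$ and $\theta_{lk}$ be independent $\mathcal N(0,I_{R-1})$ vectors, drawn once for the whole sample.

- Under the *mean alternative* $P_1$, given $Y=r$, we have $X=\mu_r+\xi Z$. Here $(\mu_r)_l=\tau_1\theta_l^T\phi(r)$ and $\tau_1^2=\sqrt2\,b/\{n\nu\sqrt{p(R-1)}\}$.
- Under the *covariance alternative* $P_2$, given $Y=r$, we have $X=\xi(I-B_r)^{-1}\Lambda_r^{1/2}Z$. Here $B_r$ is strictly lower triangular with entries $\tau_2\theta_{lk}^T\phi(r)$, $\Lambda_r=\operatorname{diag}\{1-\tau_2^2(l-1)\|\phi(r)\|^2\}_{l\le p}$, and $\tau_2^2=2b/(np\sqrt{R-1})$. In this case, $\Sigma_r$ denotes the covariance matrix of $X/\xi$ in group $r$.

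The following lemma shows that these alternatives lie on the detection scale of GSC, and that the categorical weights are optimal for them.

**Lemma 3.1.** Assume Conditions 1–4. In probability,
$$\frac{n\nu\,\mathcal U}{\sqrt{2p(R-1)}}\to b\ \text{ under }P_1,\qquad \frac{n\mathcal V}{2p\sqrt{R-1}}\to b\ \text{ under }P_2.$$
Let $L$ be the likelihood ratio of $(X_i,\xi_i,Y_i)_{i\le n}$ for $P_1$ or $P_2$ against $P_0$. Under $P_0$,
$$\log L=bS(H)-b^2/2+o_P(1),\qquad S(H)\xrightarrow{d}\mathcal N(0,1),\tag{3.1}$$
where $H=(h_{ij})$, with $h_{ij}=g_{ij}/(\nu\xi_i\xi_j)$ for $P_1$ and $h_{ij}=(g_{ij}^2-1)/\sqrt2$ for $P_2$.

By Le Cam's lemmas (van der Vaart, 1998, Chapter 6), both alternatives are contiguous to $P_0$. No test of asymptotic size $\alpha\in(0,1)$ has limiting power above $\Phi(b-z_\alpha)$, even if it observes the $\xi_i$.

**Definition 3.** The ranks are *efficient* if some sequence of rank tests has size tending to $\alpha$ and power tending to $\Phi(b-z_\alpha)$. They are *uninformative* if the total variation distance between the null and alternative laws of $(\rho,Y_1,\dots,Y_n)$ tends to zero.

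### 3.2 Main results for the efficiency of ranks

**Theorem 3.1.** Assume Conditions 1–4, and consider either $P_1$ or $P_2$.

1. In case (a), the ranks are efficient. The bound is attained by $\widehat M$ for $P_1$ and by $\widehat T$ for $P_2$.
2. In case (b), the ranks are efficient if and only if $p/n^2\to0$. The bound is then attained by $\widehat T$ for $P_2$, and by a test that uses $F$ for $P_1$.
3. In case (b), the ranks are uninformative if and only if $p/n^2\to\infty$.

The threshold has a simple source. In case (b), the $n$ squared norms spread over a range of order $p$, so neighboring norms differ by order $p/n$. An inner product has order $\sqrt p$, and it can affect a rank only by bridging such a gap.

**Remark 2.** In case (b), suppose that $E\xi^2<\infty$. Under $P_1$, the statistic $M_{n,p}$, standardized to have a standard normal null limit, has asymptotic mean $b/(\nu E\xi^2)$. If $p=o(n^2)$, then $\widehat M$ has the strictly larger asymptotic mean $b(E\xi^{-1})^2/\nu$. The ratio is the familiar gain of spatial signs (Wang, Peng and Li, 2015). Thus the rank test beats $M_{n,p}$ below the threshold, whereas $M_{n,p}$ beats every rank test above it.

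We now turn to HHG, with the zero–one distance between labels used by GSC. This statistic is a sum over pairs $i\ne j$ with $Y_i=Y_j$. Each term is Pearson's statistic for the $2\times2$ table of $I(\rho_{ik}<\rho_{ij})$ against $I(Y_k=Y_i)$, $k\ne i,j$. Tables with an empty margin contribute zero.

**Theorem 3.2.** Assume Conditions 1, 2, 3(a) and 4. The power of the level-$\alpha$ HHG permutation test tends to $\alpha$ under $P_1$, under $P_2$, and under the alternatives of Corollary 2.1.

The proof shows that, under contiguity, HHG asymptotically compares only the norms $\|X_k\|$ across groups. This is consistent with its better performance in the second simulation of GSC, where the alternative changes the trace of a covariance matrix.

## 4. Implementation

Given the distances, the three rankings take $O(n^2\log n)$ operations. The sums $\sum_{i\ne j}\hat g_{ij}$ and $\sum_{i\ne j}\hat g_{ij}^2$ depend only on $n$, so only within-group sums are needed. No trace has to be estimated. Since $\hat g$ does not involve the labels, permutation $p$-values need no re-ranking, and they are valid for all $n$ and $p$ when $X$ and $Y$ are independent.

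## 5. Conclusion

For the common-population model of GSC, ranking distances costs no local power relative to their tests. For spherical normal scale mixtures, the loss begins at $p\asymp n^2$ and is total beyond that order. The study has limitations. The null hypothesis is a common distribution, so $\widehat M$ is not claimed to keep its level under unequal covariances. The lower bounds concern spherical populations and the alternatives of Definition 2. All efficiency statements are asymptotic, and no simulations are reported. The exact efficiency when $p/n^2$ has a finite positive limit remains open.

## 6. Supplementary Material

Probabilities refer to $P_0$ unless stated otherwise, and $G$ is standard normal. Put $\sigma^2=\operatorname{tr}(\Sigma^2)$, $A=\Gamma^T\Gamma$, $q_i=Z_i^TAZ_i/(2\sigma)$, and $\lambda=Eq_i=\sqrt{p_*}/2$. Row $i$ of $\rho$ ranks the numbers
$$D_{ik}=\xi_k^2q_k-\xi_i\xi_kg_{ik},\qquad k\ne i.$$
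The bound $\operatorname{var}(Z^TBZ)\le C\|B\|_F^2$ gives $\operatorname{var}(q_i)\le C$. Also, $\lambda\to\infty$, because $p_*\ge\sigma^2/\|\Sigma\|_{op}^2\ge\sigma^2/\sqrt{\operatorname{tr}(\Sigma^4)}$.

### S1. Two auxiliary lemmas

**Lemma S1.** Given $(Z_2,Z_3)$, the law of $(g_{12},g_{13})$ converges weakly to $\mathcal N(0,I_2)$ in probability. Moreover, $E(g_{12}^2\mid Z_2)\to1$ in $L^2$, and $g_{12}^4$ is uniformly integrable.

*Proof.* Write $g_{1j}=Z_1^Tv_j$, with $v_j=AZ_j/\sigma$. Then $E\|v_j\|^2=1$. Each of $\operatorname{var}\|v_j\|^2$, $E(v_2^Tv_3)^2$ and $E\sum_lv_{jl}^4$ is at most $C\operatorname{tr}(\Sigma^4)/\sigma^4\to0$. Lyapunov's theorem gives the first claim. Finally,
$$Eg_{12}^4=3E\|v_2\|^4+(EZ_{11}^4-3)E\sum_lv_{2l}^4\to3=EG^4,$$
which gives uniform integrability. ∎

Call $h_{ij}=a(\xi_i)a(\xi_j)\psi(g_{ij})$ *admissible* if $a>0$, $Ea^2(\xi)=1$, and $\psi(x)$ is $x$ or $(x^2-1)/\sqrt2$. Both kernels in Lemma 3.1 are admissible.

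**Lemma S2.** Let $B$ be an array with zero diagonal, independent of the labels.

1. $E\{\widehat S(B)^2\mid B\}\le C\|B\|_F^2/n^2$. If $B$ is symmetric, then $E\{S(B)^2\mid B\}=\|B\|_F^2/n^2$.
2. If $B$ is symmetric, $\|B\|_F=O_P(n)$ and $\|B\|_{op}=o_P(n)$, then $E(e^{\mathrm iS(B)}\mid B)-\exp\{-\|B\|_F^2/(2n^2)\}\to0$ in probability.
3. For an admissible kernel, $\|H\|_F^2/n^2\to1$, $\|H\|_{op}/n\to0$ and $\widehat S(H)-S(H)\to0$ in probability. For two admissible kernels, $(S(H),S(\tilde H))$ is asymptotically standard bivariate normal with correlation $\lim Eh_{12}\tilde h_{12}$.

Parts 1 and 2 are versions of Mantel's (1967) variance calculation and de Jong's (1987) theorem.

*Proof.* (1) Condition on the group sizes. Then
$$v:=E\hat w_{12}^2=\frac{n-1}{n}\sum_r\frac{N_r}{N_r-1}-1\le2R.$$
Exchangeability and the zero row sums give $E\hat w_{12}\hat w_{13}=-v/(n-2)$ and $E\hat w_{12}\hat w_{34}=2v/\{(n-2)(n-3)\}$. The second-moment matrix of $(\hat w_{ij})_{i<j}$ thus has absolute row sums $4v$, which proves the bound. The equality holds because the $w_{ij}$, $i<j$, are orthogonal with second moment $R-1$.

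(2) $S(B)$ is affine in each $\phi(Y_i)$. Replace these vectors one at a time by standard normal vectors. The characteristic function changes by at most
$$Cn^{-3}\sum_i\Big(\sum_jB_{ij}^2\Big)^{3/2}\le Cn^{-3}\|B\|_{op}\|B\|_F^2.$$
After the replacement, diagonalize $B$. Since $\operatorname{tr}B=0$, we obtain a weighted sum of independent centered $\chi^2_{R-1}$ variables with variance $\|B\|_F^2/n^2$. The sum of their third absolute moments obeys the same bound.

(3) The variables $h_{ij}^2$ are uniformly integrable, and are independent for disjoint pairs. Truncation and Chebyshev's inequality give the limits of $\|H\|_F^2/n^2$ and $\langle H,\tilde H\rangle/n^2$.

For the operator norm, we may take $a$ bounded, and $\psi$ bounded and continuous with $E\psi(G)=0$. The error of this approximation is arbitrarily small in $\limsup E\|\cdot\|_F^2/n^2$. Then
$$n^{-4}E\operatorname{tr}(H^4)\le C\,|E\psi(g_{12})\psi(g_{23})\psi(g_{34})\psi(g_{41})|+O(1/n)\to0,$$
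by conditioning on $(Z_2,Z_4)$ and using Lemma S1. Joint normality follows from part 2.

Finally, $Eh_{12}=0$ and $Eh_{12}h_{13}\to0$. Each within-group sum of $h_{ij}$ is therefore $o_P(n^{3/2})$. Since $\hat p_r-p_r=O_P(n^{-1/2})$, we get $\widehat S(H)-S(H)\to0$. ∎

### S2. Proof of Theorem 2.1

Put $\Delta=\xi_2g_{23}-\xi_1g_{13}$. By Lemma S1, it has a continuous limiting law. We first show that
$$P\{(\rho_{13}-\rho_{23})\Delta>0\}\to1.\tag{S1}$$

*Case (a).* By passing to subsequences, assume that $q_1-\lambda$ converges in law to some $V$. Let $F_0(t)=E\Phi(t-V)$, which is continuous and strictly increasing. By Lemma S1, the variable $P(D_{12}-\lambda\le t\mid Z_1)$ has mean tending to $F_0(t)$. Its second moment is $P(D_{12}-\lambda\le t,\ D_{13}-\lambda\le t)$, which tends to $F_0(t)^2$. It therefore converges to $F_0(t)$ in probability, uniformly in $t$ by monotonicity. The entries of row $i$ are i.i.d. given $Z_i$, so
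$$\rho_{ij}/n=F_0(D_{ij}-\lambda)+o_P(1).\tag{S2}$$
The variables $D_{i3}-\lambda$ are tight, and $D_{13}-D_{23}=\Delta$. This proves (S1).

*Case (b).* Let $\mathcal F$ be generated by $(\xi_i,Z_i)_{i\le3}$. For $i=1,2$ and $k\ge4$, put $t_i=D_{i3}$ and $I_{ik}=I(\rho_{ik}<\rho_{i3})$. Then $t_i/\lambda\to\xi_3^2$ in probability, and $t_1-t_2=\xi_3\Delta$. We work on the event $t_1,t_2\ge\lambda\xi_3^2/2$. We also discard the event $q_k<\lambda/2$, which has probability $O(\lambda^{-2})$.

For $t>0$, let $x(u,t)$ be the positive root of $q_kx^2-ux=t$. Almost surely, $I_{ik}=I(\xi_k<x_{ik})$, where $x_{ik}=x(\xi_ig_{ik},t_i)$. We have
$$\partial_ux=\frac{x}{\sqrt{u^2+4q_kt}}\le\frac1{q_k},\qquad \partial_tx=\frac1{\sqrt{u^2+4q_kt}}\le\frac1{2\sqrt{q_kt}}.\tag{S3}$$
On the segment joining the two arguments, $x\to\xi_3$ and $\sqrt{u^2+4q_kt}/\lambda\to2\xi_3$, uniformly in probability. Hence
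$$\lambda\{F(x_{1k})-F(x_{2k})\}=\tfrac12f(\xi_3)(\Delta+\xi_1g_{1k}-\xi_2g_{2k})+o_P(1).$$
By (S3), the left side is bounded by $C(|\Delta|+\xi_1|g_{1k}|+\xi_2|g_{2k}|)$, whose conditional second moment given $\mathcal F$ is $O_P(1)$. We may thus take conditional expectations of positive and negative parts. Lemma S1 yields
$$\lambda E\{(I_{1k}-I_{2k})_\pm\mid\mathcal F\}=\tfrac12f(\xi_3)\gamma(\pm\Delta)+o_P(1),\tag{S4}$$
where $\gamma(x)=E_G\{x+(\xi_1^2+\xi_2^2)^{1/2}G\}_+$. This holds for any relation between $n$ and $p$.

The differences $I_{1k}-I_{2k}$ are conditionally i.i.d., and $\gamma(x)-\gamma(-x)=x$. Therefore
$$\rho_{13}-\rho_{23}=\frac n\lambda\Big\{\tfrac12f(\xi_3)\Delta+o_P(1)\Big\}+O_P\big(\sqrt{n/\lambda}\big)+O(1).$$
Since $n/\lambda\to\infty$ and $f(\xi_3)>0$ almost surely, (S1) follows.

*The second and third rankings.* Let $J(t)=E\Phi(t/\xi)$, which is continuous and strictly increasing. By (S1), exchangeability, and Lemma S1,
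$$\rho'_{13}/n=n^{-1}\#\{i:\xi_ig_{i3}>\xi_1g_{13}\}+o_P(1)=1-J(\xi_1g_{13})+o_P(1).$$
The same holds in column 2. Thus $\rho'_{13}-\rho'_{12}$ has the sign of $g_{12}-g_{13}$ with probability tending to one. Repeating the argument gives
$$\rho''_{12}/n=n^{-1}\#\{j:g_{1j}>g_{12}\}+o_P(1)=1-\Phi(g_{12})+o_P(1).$$
Hence $\hat g_{12}-g_{12}\to0$ in probability. The rank $\rho''_{12}$ is uniform on $\{1,\dots,n-1\}$, so $E\hat g_{12}^6$ is bounded. With Lemma S1, this gives convergence in $L^4$. ∎

### S3. Proofs of Theorem 2.2 and Corollary 2.1

Theorem 2.1 and Lemma S2(1) give
$$\widehat M=\widehat S(g)+o_P(1),\qquad \widehat T=\widehat S\{(g^2-1)/\sqrt2\}+o_P(1),\tag{S5}$$
where squares are entrywise. Lemma S2(3) gives the normal limits.

In case (a), translation invariance lets us set $\mu=0$. Then $M_{n,p}=\sigma\sum\hat w_{ij}g_{ij}$. The Li–Chen estimators, divided by $\sigma^2$, are linear combinations of averages of $g_{ij}^2$, $g_{ij}g_{jk}$ and $g_{ij}g_{kl}$ over distinct indices. The terms of the first type contribute exactly $(n-1)^2\sigma^2\sum\hat w_{ij}g_{ij}^2$ to $T_{n,p}$.

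A product of $g$'s has mean zero if some index occurs only once. Averages of the second type therefore have second moment $O\{n^{-2}\operatorname{tr}(\Sigma^4)/\sigma^4+n^{-3}\}$. Those of the third type have second moment $O(n^{-4})$. Both are $o_P(1/n)$, so they contribute $o_P(n^3\sigma^2)$ to $T_{n,p}$. This proves the equivalences under $P_0$, and contiguity transfers them.

For the corollary, assume $\bar\mu=0$. Replace each $\mu_r$ by $O\mu_r$, where $O$ is a Haar orthogonal matrix. This does not change the joint law of the distances and labels. Given the labels, the likelihood ratio of the mixture has second moment $E\exp\{\operatorname{tr}(OB)\}$, where $B=\sum_i\mu_{Y_i}\mu_{Y_i}^T$ and $\operatorname{tr}B=O(\sqrt p)$. Diagonalizing $B$ and using convexity bounds this by
$$E\exp(O_{11}\operatorname{tr}B)\le\exp\{\operatorname{tr}^2(B)/(2p)\}=O(1).$$
The mixture is thus contiguous, and Theorem 2.2 applies.

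Theorem 2.1 of GSC states, for this model with $\|\mu_r-\mu_s\|^2=o(p/n)$, that
$$\frac{M_{n,p}-\sum_{r>s}N_rN_s\|\mu_r-\mu_s\|^2}{\sqrt{2n(n-1)(R-1)p}}\xrightarrow{d}\mathcal N(0,1).$$
The centering is $n^2\mathcal U\{1+o_P(1)\}$, which gives the stated power. ∎

### S4. Proofs of Lemma 3.1 and Remark 2

Under $P_1$, $\mathcal U=\tau_1^2\sum_l\|\theta_l\|^2\sim\tau_1^2p(R-1)$.

Under $P_2$, $\|B_r\|_{op}=O_P(\tau_2\sqrt p)=O_P(n^{-1/2})$ and $\|\Lambda_r-I\|_{op}=O(1/n)$. Thus $\Sigma_r=I+B_r+B_r^T$, up to an error of Frobenius norm $O_P(\sqrt p/n)$. Since $\sum_rp_rB_r=0$, we get $\mathcal V\sim\tau_2^2p^2(R-1)$. This proves the first two limits.

Let $z_l=(X_{il}/\xi_i)_{i\le n}$. Given the labels, the scales and $z_1,\dots,z_{l-1}$, this vector is $\mathcal N(0,I)$ under $P_0$. Under the alternatives it is $\mathcal N(0,I+K_l)$, where
$$(K_l)_{ij}=\frac{\tau_1^2w_{ij}}{\xi_i\xi_j}\quad(P_1),\qquad (K_l)_{ij}=\tau_2^2w_{ij}\sum_{k<l}(z_{ik}z_{jk}-\delta_{ij})\quad(P_2).$$
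We claim that, in $P_0$-probability,
$$\max_l\|K_l\|_F\to0,\qquad \sum_l\|K_l\|_F^2\to2b^2.\tag{S6}$$
For $P_1$, this follows from $\|K_l\|_F=\tau_1^2\|\sum_i\xi_i^{-2}\phi(Y_i)\phi(Y_i)^T\|_F$ and the law of large numbers.

For $P_2$, Doob's inequality gives $E\max_l\|K_l\|_F^2=O(1/p)$. The sum in (S6) has mean $\{1+o(1)\}\tau_2^4n^2(R-1)p^2/2\to2b^2$. It is a sum over $(i,j)$ of terms with second moment $O(\tau_2^8p^4)$, which are independent for disjoint pairs. Its variance is therefore $O(1/n)$.

With $\tilde K_l=K_l(I+K_l)^{-1}$,
$$2\log L=\sum_l(z_l^T\tilde K_lz_l-\operatorname{tr}\tilde K_l)+\sum_l\{\operatorname{tr}\tilde K_l-\log\det(I+K_l)\}.$$
By (S6), the second sum tends to $-b^2$. Replacing $\tilde K_l$ by $K_l$ in the first sum changes it by a martingale with predictable variation $2\sum_l\|\tilde K_l-K_l\|_F^2=o_P(1)$. Hence
$$\log L=\tfrac12\sum_l(z_l^TK_lz_l-\operatorname{tr}K_l)-b^2/2+o_P(1).$$
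In both cases, the terms with $i=j$ have total variance $O(1/n)$. For $P_1$, the other terms sum exactly to $bS(H)$. For $P_2$, they sum to $bS(\tilde H)$, where
$$\tilde h_{ij}=\Big(g_{ij}^2-p^{-1}\sum_kz_{ik}^2z_{jk}^2\Big)\Big/\sqrt2.$$
Since $E(\tilde h_{12}-h_{12})^2=O(1/p)$, Lemma S2 proves (3.1).

By Lemma S2(3) and Le Cam's third lemma, any admissible $\widehat S(\tilde H)$ is asymptotically $\mathcal N(b\lim Eh_{12}\tilde h_{12},1)$ under the alternative. Taking $\tilde h_{ij}=g_{ij}$ and $\tilde h_{ij}=\xi_i\xi_jg_{ij}/E\xi^2$ gives the means in Remark 2. Jensen's inequality orders them strictly. ∎

### S5. Proof of Theorem 3.1

We use the second-moment method with two posterior copies. Let $\mathcal C$ be $\mathcal R$ or the $\sigma$-field of the norms $\|X_i\|$. Put $v_n=E\operatorname{var}(h_{12}\mid\mathcal C)$, and write $Y$ for the vector of labels.

**Lemma S3.** Assume Conditions 1–4.

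1. Tests based on $(\mathcal C,Y)$ can attain $\Phi(b-z_\alpha)$ if and only if $v_n\to0$.
2. If $E|E(h_{12}h_{34}\mid\mathcal C)|\to0$, then $E|E(L\mid\mathcal C,Y)-1|\to0$.
3. If $E|E(L\mid\mathcal C,Y)-1|\to0$, then $v_n\to1$.

*Proof.* Let $H'$ be a conditionally independent copy of $H$ given $\mathcal C$, also independent of $Y$. Put $\omega_n=\langle H,H'\rangle/n^2$. Since $Eh_{12}^4$ is bounded, so is $E\omega_n^2$. Also, $E\omega_n=1-v_n+o(1)$.

Work along a subsequence on which $\omega_n$ converges in law to some $\omega\in[-1,1]$. Apply Lemma S2(2) to $tH+t'H'$. It follows that $(S(H),S(H'))$ converges to $(G,G')$, which given $\omega$ is standard bivariate normal with correlation $\omega$. For bounded, almost everywhere continuous $u$,
$$E\big[E\{u(S(H))\mid\mathcal C,Y\}^2\big]=E\,u(S(H))u(S(H'))\to E\,u(G)u(G').\tag{S7}$$
Let $\ell(x)=e^{bx-b^2/2}$ and $\ell_t=\min(\ell,t)$. By (3.1), $L$ is uniformly integrable, and
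$$\lim_{t\to\infty}\limsup_nE|L-\ell_t(S(H))|=0.\tag{S8}$$

(1) If $v_n\to0$, then $S\{E(H\mid\mathcal C)\}-S(H)\to0$ by Lemma S2(1). The test that rejects for large $S\{E(H\mid\mathcal C)\}$ attains the bound.

Conversely, suppose that $\varphi$ attains it, and let $\varphi^*=I\{S(H)>z_\alpha\}$. Then $E(\varphi^*-\varphi)\{L-\ell(z_\alpha)\}\to0$. By (S8), $E|\varphi^*-\varphi|\,|\ell_t(S(H))-\ell(z_\alpha)|$ has an arbitrarily small upper limit for large $t$. Hence $\varphi-\varphi^*\to0$ in probability. Now (S7) gives $P(G>z_\alpha,G'>z_\alpha)=\alpha$. This forces $\omega=1$ almost surely, so $v_n\to0$.

(2) We have $E\omega_n^2=E\{E(h_{12}h_{34}\mid\mathcal C)^2\}+O(1/n)$. This tends to zero, because $E(h_{12}h_{34})^4$ is bounded. So $\omega=0$, and (S7) shows that $E\{\ell_t(S(H))\mid\mathcal C,Y\}\to E\ell_t(G)$ in $L^2$. Apply (S8).

(3) Here $E\{\ell_t(S(H))\mid\mathcal C,Y\}\le1+o_P(1)$, so (S7) gives $E\ell_t(G)\ell_t(G')\le1$. Letting $t\to\infty$ yields $Ee^{b^2\omega}\le1$. Thus $E\omega\le0$, and $v_n\to1$. ∎

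From now on $\mathcal C=\mathcal R$, and $\lambda=\sqrt p/2$.

*Step 1: efficiency.* By (S5), Lemma S2(3) and (3.1), the tests $\widehat M$ and $\widehat T$ attain the bound in the cases claimed. It remains to treat $P_1$ in case (b), with $p=o(n^2)$.

Since $D_{1k}/\lambda=\xi_k^2+o_P(1)$, we have $\rho_{12}/n=F(\xi_2)+o_P(1)$. The quantile function is almost surely continuous at $F(\xi_2)$. Hence
$$\frac{\hat g_{12}}{\nu F^{-1}(\rho_{12}/n)F^{-1}(\rho_{21}/n)}-h_{12}\to0$$
in probability. Truncating this estimator and using the uniform integrability of $h_{12}^2$ gives $v_n\to0$. Lemma S3(1) applies.

*Step 2: one inner product given everything else.* Consider case (b), with $n/\lambda$ bounded. Let $\Pi$ be the projection onto the span of $Z_3,\dots,Z_n$. Let $\mathcal G$ be generated by all $\xi_i$ and $U_i$, by $Z_3,\dots,Z_n$, and by $\Pi Z_i$ and $\|Z_i\|$ for $i=1,2$. Every $q_i$, and every $g_{ij}$ except $g_{12}=g_{21}$, is $\mathcal G$-measurable. By rotational invariance, $g_{12}=m_0+m_1\zeta$, where
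$$m_0=\frac{Z_1^T\Pi Z_2}{\sqrt p}\to0,\qquad m_1=\frac{\|(I-\Pi)Z_1\|\,\|(I-\Pi)Z_2\|}{\sqrt{p(p-n+2)}}\to1$$
in probability. The variable $\zeta$ is independent of $\mathcal G$, has mean zero and variance one, and is asymptotically normal. In particular, $E(h_{12}\mid\mathcal G)\to0$ in $L^2$.

Let $\rho^0$ be the $\mathcal G$-measurable rank array obtained by setting $g_{12}=0$. For $t>0$, let $\mathcal E_t\in\mathcal G$ be the event that, for all $k\ge3$,
$$|D_{1k}-\xi_2^2q_2|>t\xi_1\xi_2\quad\text{and}\quad|D_{2k}-\xi_1^2q_1|>t\xi_1\xi_2.$$
On $\mathcal E_t\cap\{|g_{12}|\le t\}$, we have $\rho=\rho^0$.

Condition on observations 1 and 2. The requirements for different $k$ are then independent. Apply the bound on $\partial_tx$ in (S3), the boundedness of $f$, and $P(q_k<\lambda/2)=O(\lambda^{-2})$. With probability tending to one, each requirement fails with conditional probability at most $C_t(1+\xi_1+\xi_2)/\lambda$. Consequently,
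$$\liminf P(\mathcal E_t)>0,\qquad\text{and }P(\mathcal E_t)\to1\text{ if }n/\lambda\to0.\tag{S9}$$

*Step 3: efficiency requires $p/n^2\to0$.* Otherwise, $n/\lambda$ is bounded along a subsequence. On $\mathcal E_1\cap\{|g_{12}|\le1\}$, the predictor $E(h_{12}\mid\mathcal R)$ equals a $\mathcal G$-measurable variable. Therefore
$$v_n\ge E\Big[I(\mathcal E_1)\,a^2(\xi_1)a^2(\xi_2)\inf_cE\big\{(\psi(g_{12})-c)^2I(|g_{12}|\le1)\mid\mathcal G\big\}\Big].$$
By Step 2, the infimum converges in probability to a positive constant. By (S9), $\liminf v_n>0$ along the subsequence. Lemma S3(1) rules out efficiency.

*Step 4: the ranks are uninformative if $p/n^2\to\infty$.* By (S9), $P(\rho\ne\rho^0)\to0$. Let $u(\rho,U)$ be the sign of $E(h_{12}h_{34}\mid\mathcal R)$. Since $h_{34}$ is $\mathcal G$-measurable,
$$E|E(h_{12}h_{34}\mid\mathcal R)|=E\{h_{12}h_{34}u(\rho^0,U)\}+o(1)=E\{E(h_{12}\mid\mathcal G)h_{34}u(\rho^0,U)\}+o(1)\to0.$$
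Lemma S3(2) applies.

*Step 5: the converse.* If $p/n^2\not\to\infty$, pass to a subsequence on which $n/\lambda\to c\in(0,\infty]$. If $c=\infty$, Step 1 applies. Otherwise, in the notation of S2, let $\mathcal A_\pm$ be the event that no $k\ge4$ has $I_{1k}-I_{2k}=\pm1$. Both events belong to $\mathcal R$. By (S4),
$$P(\mathcal A_+\mid\mathcal F)=e^{-cf(\xi_3)\gamma(\Delta)/2}+o_P(1),$$
$$P(\mathcal A_+\cap\mathcal A_-\mid\mathcal F)=e^{-cf(\xi_3)\{\gamma(\Delta)+\gamma(-\Delta)\}/2}+o_P(1).$$
In the limit, $g_{13}$ and $g_{23}$ are independent standard normal variables, independent of the scales.

The first exponential is strictly increasing in $g_{13}$. Thus $\lim E\{h_{13}I(\mathcal A_+)\}>0$ for the mean kernel. The second is even in $\Delta$ and strictly decreasing in $|\Delta|$. Its average over $g_{23}$ is therefore even in $g_{13}$ and strictly decreasing in $|g_{13}|$. Thus $\lim E\{h_{13}I(\mathcal A_+\cap\mathcal A_-)\}<0$ for the covariance kernel.

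In both cases, $\liminf E\{E(h_{13}\mid\mathcal R)^2\}>0$, so $\limsup v_n<1$ along the subsequence. By Lemma S3(3), the ranks are not uninformative. ∎

### S6. Proof of Theorem 3.2

Let $\beta_k$ be the increasing transform of $\|Z_k\|$ that is exactly standard normal. Then $\beta_k=\sqrt2(q_k-\lambda)+o_P(1)$. Put $u_{ij}=(\rho_{ij}-1)/(n-2)$. By (S2),
$$u_{ik}=\Phi\{(\beta_k-\sqrt2g_{ik})/\sqrt3\}+o_P(1).\tag{S10}$$
For $k\ne i,j$, define
$$c_{ijk}=\frac{I(u_{ik}<u_{ij})-u_{ij}}{\sqrt{u_{ij}(1-u_{ij})}},\qquad \epsilon_{kr}=\frac{I(Y_k=r)-p_r}{\sqrt{p_r(1-p_r)}},\qquad V_{ij}^r=\frac{\sum_kc_{ijk}\epsilon_{kr}}{\sqrt{n-2}},$$
with $c_{ijk}=0$ if $u_{ij}\in\{0,1\}$. For the other pairs, $\sum_kc_{ijk}=0$ and $\sum_kc_{ijk}^2=n-2$. Pearson's statistic is $n-2$ times a squared sample correlation, so
$$n^{-2}\mathrm{HHG}=\sum_r\{1+o_P(1)\}\,n^{-2}\sum_{i\ne j}I(Y_i=Y_j=r)(V_{ij}^r)^2.$$

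Fix $\eta>0$, and retain only the pairs with $u_{ij}\in[\eta,1-\eta]$. The omitted part of each normalized sum has mean at most $2\eta+o(1)$, and the retained $c_{ijk}$ are bounded.

We may now replace $I(Y_i=Y_j=r)$ by $p_r^2$. Indeed, for disjoint pairs $(i,j)$ and $(i',j')$, deleting the terms $k=i',j'$ from $V_{ij}^r$ changes it by $O(n^{-1/2})$, and vice versa. After these deletions, the two error terms are orthogonal. The total error thus has second moment $O(n^{-1/2})$.

The resulting sum for group $r$ is $p_r^2(n-2)^{-1}\sum_{k,l}\kappa_{kl}\epsilon_{kr}\epsilon_{lr}$, where $\kappa_{kl}=n^{-2}\sum_{i,j}c_{ijk}c_{ijl}$ is summed over the retained pairs. Its diagonal part tends to $p_r^2(1-2\eta)$. As $j$ varies, $u_{ij}$ runs through a uniform grid. Hence, for $k\ne l$,
$$\kappa_{kl}=\frac1n\sum_{i\ne k,l}\int_\eta^{1-\eta}\frac{\{I(u_{ik}<u)-u\}\{I(u_{il}<u)-u\}}{u(1-u)}\,du+O(1/n).$$
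The integral is bounded and Lipschitz in $(u_{ik},u_{il})$. By (S10) and Lemma S1, $\kappa_{kl}-\kappa_\eta(\beta_k,\beta_l)\to0$ in $L^2$, where
$$\kappa_\eta(x,y)=\int_\eta^{1-\eta}\frac{m_u(x)m_u(y)}{u(1-u)}\,du,\qquad m_u(x)=\Phi\Big\{\frac{\sqrt3\,\Phi^{-1}(u)-x}{\sqrt2}\Big\}-u.$$
We have $Em_u(G)=0$ and $Em_u(G)^2\le u(1-u)$, so $\|\kappa_\eta-\kappa_0\|_{L^2}\le2\eta$. The products $\epsilon_{kr}\epsilon_{lr}$, $k<l$, are orthogonal. Letting $\eta\to0$ therefore gives
$$n^{-2}\mathrm{HHG}=W_n+o_P(1),\qquad W_n=\sum_rp_r^2\Big\{1+\frac1n\sum_{k\ne l}\kappa_0(\beta_k,\beta_l)\epsilon_{kr}\epsilon_{lr}\Big\}.$$

The variable $W_n$ is a constant plus a degenerate U-statistic with a fixed, nonzero, nonnegative definite kernel. Its limit is a shifted weighted chi-square law, which is continuous and has a unique upper-$\alpha$ quantile $c_\alpha$.

The permutation distribution of $n^{-2}\mathrm{HHG}$ has the same limit. To see this, note that randomly permuting the labels preserves $P_0$, so the approximation also holds for permuted labels. Truncating the eigenexpansion of $\kappa_0$ changes $W_n$ arbitrarily little in $L^2$. Up to $o_P(1)$, the truncated statistic is a continuous function of finitely many sums $n^{-1/2}\sum_ke_m(\beta_k)\epsilon_{kr}$, with $Ee_m(G)=0$. By Hájek's (1961) combinatorial central limit theorem, these sums have the same normal limit under permutation as under sampling.

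The HHG test thus agrees with $I(W_n>c_\alpha)$ with probability tending to one, under $P_0$ and under contiguous alternatives. This indicator depends only on the norms and labels.

Given the norms, $h_{12}$ and $h_{34}$ are independent, $E(g_{12}\mid\text{norms})=0$, and $E(g_{12}^2\mid\text{norms})=\|Z_1\|^2\|Z_2\|^2/p^2\to1$. Lemma S3(2) now proves the theorem for $P_1$ and $P_2$.

For the alternatives of Corollary 2.1, use the contiguous mixture of S3. Given $Y_k=r$, the chi-square divergence of the law of $\|X_k\|$ from its null law is
$$E\exp(\|\mu_r\|^2O_{11})-1\le\exp\{\|\mu_r\|^4/(2p)\}-1=O(n^{-2}).$$
The joint law of the norms and labels therefore approaches its null law in total variation. ∎

## References

Arias-Castro, E. (2017). Some theory for ordinal embedding. *Bernoulli 23*, 1663–1693.

Banerjee, B. and A. K. Ghosh (2022). On high dimensional behaviour of some two-sample tests based on ball divergence. arXiv:2212.08566.

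Bhattacharya, B. B. (2019). A general asymptotic framework for distribution-free graph-based two-sample tests. *Journal of the Royal Statistical Society, Series B 81*, 575–602.

Chen, S. X. and Y. L. Qin (2010). A two-sample test for high-dimensional data with applications to gene-set testing. *Annals of Statistics 38*, 808–835.

Chernoff, H. and I. R. Savage (1958). Asymptotic normality and efficiency of certain nonparametric test statistics. *Annals of Mathematical Statistics 29*, 972–994.

de Jong, P. (1987). A central limit theorem for generalized quadratic forms. *Probability Theory and Related Fields 75*, 261–277.

Deb, N., B. B. Bhattacharya, and B. Sen (2021). Pitman efficiency lower bounds for multivariate distribution-free tests based on optimal transport. arXiv:2104.01986.

Dinu, G., A. Lazaridou, and M. Baroni (2015). Improving zero-shot learning by mitigating the hubness problem. *ICLR Workshop Track*.

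Guo, W., X. Song, and H. Cui (2022). Homogeneity tests for high-dimensional mean vectors and covariance matrices. *Statistica Sinica*, preprint SS-2022-0048, doi:10.5705/ss.202022.0048.

Hájek, J. (1961). Some extensions of the Wald–Wolfowitz–Noether theorem. *Annals of Mathematical Statistics 32*, 506–523.

Heller, R., Y. Heller, and M. Gorfine (2013). A consistent multivariate test of association based on ranks of distances. *Biometrika 100*, 503–510.

Kleindessner, M. and U. von Luxburg (2014). Uniqueness of ordinal embedding. *Conference on Learning Theory*, 40–67.

Li, J. and S. X. Chen (2012). Two sample tests for high-dimensional covariance matrices. *Annals of Statistics 40*, 908–940.

Mantel, N. (1967). The detection of disease clustering and a generalized regression approach. *Cancer Research 27*, 209–220.

Mao, C. and T. L. H. Wee (2026). Optimal detection of geometry in random graphs and kernel matrices at critical thresholds. arXiv:2610.15272.

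Pan, W., Y. Tian, X. Wang, and H. Zhang (2018). Ball divergence: nonparametric two sample test. *Annals of Statistics 46*, 1109–1137.

van der Vaart, A. W. (1998). *Asymptotic Statistics*. Cambridge University Press.

Wang, L., B. Peng, and R. Li (2015). A high-dimensional nonparametric multivariate test for mean vector. *Journal of the American Statistical Association 110*, 1658–1669.

Zhou, D. and H. Chen (2023). A new ranking scheme for modern data and its application to two-sample hypothesis testing. *Conference on Learning Theory*; arXiv:2112.12948.
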